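# Chirality Awareness at Every Depth for Networks with Axial Feature Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Axial feature injection (AFI) lets an equivariant network distinguish a molecule from its mirror image. Yang et al. (2026) support this with a theorem about one channel of one layer. That theorem assumes a coercive MLP, and its failure probability does not tend to zero. We prove chirality awareness for a whole randomly initialized residual network. With failure probability exponentially small in the width, the scalar features of two enantiomers stay separated at all layers simultaneously. The bound is explicit and independent of the depth. It needs no coercivity, effective-rank or Lipschitz assumption, and it covers Gaussian and uniform weights. Two ingredients are sharp in the Gaussian case: $K$ mixed channels have worst-case small-ball probability $\Theta(\varepsilon\log(1/\varepsilon))^K$, and later layers of width $d$ ever shrink the discrepancy by a factor $\varepsilon$ with probability at most $\varepsilon^{d-2}$. We also derive the remaining non-degeneracy condition from the local atomic geometry.

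## 1 Introduction

An L-amino acid and its D counterpart have the same interatomic distances, so the scalar features of an $E(3)$-equivariant network cannot tell them apart. This obstructs the design of D-peptides for natural protein targets. Yang et al. (2026) addressed the problem with AFI, which mixes axial vectors into the polar vector channels, and used it in the binder design model PepMirror.

Their main theorem bounds from below the change of one channel norm under spatial inversion. The bound is transferred to the output of one MLP by assuming that the MLP does not destroy it. They leave open how the signal propagates through later blocks. The difficulty is that attention and feed-forward blocks need not be injective, and a small loss in each block could accumulate.

In this work, we answer this question at random initialization. Our contributions are:

(1) We prove a lower bound on the discrepancy that holds at every depth, with exponentially small failure probability and without coercivity (Theorem 3.1). A version holds after a final layer normalization (Proposition 3.4).

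(2) We determine the worst-case small-ball behavior of one AFI layer (Theorem 3.2) and the exact worst-case cost of depth (Theorem 3.3).

(3) We prove the polar–axial correlation bound that Yang et al. assume, for all three of their axial features (Proposition 3.5).

## 2 Related Works

**Chirality guarantees in geometric learning.** The closest result is Theorem 3.1 of Yang et al. (2026), stated formally as their Theorem B.8 and Corollary B.9. We use their model and their reduction to a bilinear form. Cross-product channels also appear in Dunn & Koes (2024). More recently, Shi et al. (2026) showed that one signed-volume injection separates a mirror pair whenever the injected signal is nonzero, and Xie et al. (2026) proved parity laws for a chiral transformer. Dym et al. (2026) constructed an architecture in which any two non-congruent point clouds are separated by some choice of parameters. These statements do not give a margin for typical weights.

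**Deep residual networks at initialization.** Signal propagation has been studied in the infinite-width limit (Yang & Schoenholz, 2017) and the infinite-depth limit (Hayou, 2023). Transformers are almost surely injective on discrete inputs (Sutter et al., 2025; Nikolaou et al., 2025). Our bounds are quantitative, hold at finite width, and allow arbitrary later branches.

**Probabilistic tools.** The quantity $\varepsilon^{d-2}$ is the classical probability that Brownian motion hits a ball (Mörters & Peres, 2010). Negative powers of the norm are standard Lyapunov functions for adaptive walks (Peres et al., 2012). We apply this idea to the difference of two residual streams, and prove a version for non-Gaussian steps of arbitrary size. The area argument for normalization uses the column-wise superharmonicity of Gram determinants observed by Matsuda & Komaki (2015). Tensorizing small-ball bounds by a Laplace transform is standard (Rudelson & Vershynin, 2008).

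## 3 Method

### 3.1 Preliminary

Fix a sample $X$, an atom $i$, and all weights preceding the first AFI block. At this atom the block receives scalar features $h_0\in\mathbb R^d$, polar channels $V=(v_1,\dots,v_K)$ and axial channels $U=(u_1,\dots,u_K)$, where $V,U\in\mathbb R^{3\times K}$. Inversion sends $(h_0,V,U)$ to $(h_0,-V,U)$. A superscript $\pm$ denotes evaluation at $\pm X$.

AFI with mixing coefficients $A_k,B_k\in\mathbb R^K$ produces the channel norms and their difference
$$y_k^\pm=\|\pm VA_k+UB_k\|,\qquad \delta=y^+-y^-\in\mathbb R^K .$$
The norms enter a two-layer MLP with hidden layer
$$f_1^\pm=\phi(W_0y^\pm+\beta)\in\mathbb R^m .$$
Here $\beta$ collects the bias and the contribution of $h_0$. We assume $\phi(z)-\phi(-z)=z$, which holds for ReLU, SiLU, GELU and softplus.

The scalar features then undergo residual updates
$$h_t^\pm=h_{t-1}^\pm+W_tf_t^\pm+b_t,\qquad t=1,2,\dots \tag{1}$$
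This is the form of a pre-normalized transformer such as EPT (Jiao et al., 2024), with $W_t$ the output matrix of an attention or feed-forward branch. For $t\ge2$, the vector $f_t^\pm$ is an **arbitrary** measurable function of the input and of the weights used before $W_t$. It may involve other atoms, vector channels, normalization and further AFI blocks.

We study $D_t=h_t^+-h_t^-$. The code difference $c(X)-c(-X)$ analyzed by Yang et al. is, at atom $i$, the first term $D_1$.

Under *Gaussian initialization*, the entries of $A_k,B_k,W_0,W_t$ are independent centered Gaussians with standard deviations $\sigma_A,\sigma_B,\sigma_0,\sigma_t>0$. The entries of $\beta$ are further independent symmetric variables. *Uniform initialization* uses centered uniform entries with the same variances. Define
$$C=V^\top U,\qquad \kappa=\frac{\sigma_A\sigma_B\|C\|_F}{\sqrt{\sigma_A^2\|V\|_F^2+\sigma_B^2\|U\|_F^2}},\qquad \Gamma=\sigma_0\sigma_1\sqrt{Kmd}\;\kappa .$$
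We assume $C\ne0$. This is necessary, because $C=0$ forces $\delta=0$ for all weights by (3) below. With the usual scalings $\sigma_0^2\asymp1/K$ and $\sigma_1^2\asymp1/m$, we have $\Gamma\asymp\sqrt d\,\kappa$. The letters $c,c'$ denote positive absolute constants.

### 3.2 Chirality awareness at every depth

**Theorem 3.1 (Chirality awareness at every depth).** *Let $n=\min\{K,d,m/4\}\ge4$. Under Gaussian initialization, for every $\varepsilon>0$ and any finite or infinite number of layers,*
$$\mathbb P\Big(\inf_{t\ge1}\|h_t(X)-h_t(-X)\|\le\varepsilon\Gamma\Big)\le(82\varepsilon)^{n/2}+e^{-m/8}.$$
*Under uniform initialization with $d>8$, the same holds with first term $(384\varepsilon)^{\min\{n/2,\;d/4-2\}}$.*

Theorem A.6 gives the version for general weight distributions and the proof. For example, with Gaussian weights, $K=d=m=512$ and $\varepsilon=0.01$, the failure probability is below $4\cdot10^{-6}$. By a union bound, one draw of the weights serves exponentially many samples at once.

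The scale $\Gamma$ and the exponent $n/2$ are optimal up to constant factors (Remark A.7). The theorem rests on two results, the first of which concerns a single layer.

**Theorem 3.2 (Sharp discrepancy of one layer).** *Assume Gaussian initialization, and let $0<\varepsilon\le1$.*

*(a) For every nonempty set $I$ of channels,*
$$\mathbb P\big(\|\delta_I\|\le\varepsilon\sqrt{|I|}\,\kappa\big)\le\big(e\varepsilon\log(2e/\varepsilon)\big)^{|I|}.$$

*(b) For every input, $\kappa$ is the typical size of each $|\delta_k|$:*
$$\mathbb E|\delta_k|^{-1/2}\le4(\pi\kappa)^{-1/2},\qquad \mathbb E|\delta_k|^{1/2}\le(15\kappa)^{1/2}.$$

*(c) For $K\ge5$ and $\sigma_A=\sigma_B=1$, there is a $V$ such that, with cross-product axial features, the probability in (a) is at least $(c\varepsilon\log(2e/\varepsilon))^{|I|}$.*

**Comparison with the earlier bound.** Yang et al. assume $\|V\|_F\le S_v$, $\|U\|_F\le S_a$, $\|C\|_F\ge\tau$ and $\|C\|_F^2/\|C\|_{\rm op}^2\ge r_0$. Put $\kappa_0=\sigma_A\sigma_B\tau/(\sigma_AS_v+\sigma_BS_a)$, so that $\kappa_0\le\kappa$. Their proof gives
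$$\mathbb P\big(|\delta_k|<\varepsilon\kappa_0/\sqrt K\big)\le\tfrac2{\sqrt\pi}\varepsilon+2e^{-cr_0}+2e^{-K/2}, \tag{2}$$
and their statement absorbs $\sqrt K$ into a constant.

Since $C=V^\top U$ has rank at most $3$, we always have $r_0\le3$. The right side of (2) is therefore at least $2e^{-3c}$ for every $\varepsilon$ and $K$. Already for $|I|=1$, Theorem 3.2 removes this floor and the loss of $\sqrt K$. Using all channels gains another factor $\sqrt K$ and makes the failure probability exponentially small.

### 3.3 Stability of the discrepancy through later layers

**Residual stability.** Later branches may be as large and as nonlinear as one likes. They cannot aim their output at $-D_{t-1}$, because the matrix $W_t$ is independent of them.

**Theorem 3.3 (The cost of depth).** *Let $d\ge3$, $s\ge1$ and $0<\varepsilon<1$. Under Gaussian initialization, conditionally on the first $s$ updates, if $D_s\neq0$ then*
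$$\mathbb P\Big(\inf_{t\ge s}\|D_t\|\le\varepsilon\|D_s\|\Big)\le\varepsilon^{d-2}.$$
*The supremum of this probability over networks of the form (1) equals $\varepsilon^{d-2}$. Under uniform initialization, the probability is at most $\varepsilon^{d/4-2}$.*

For Gaussian weights and $d=512$, the probability that any later layer brings the discrepancy 2% below $\|D_s\|$ is less than $4\cdot10^{-5}$. For $\pm1$ weights no such theorem holds (Remark A.5).

**Normalization stability.** A final layer normalization forgets lengths, so it requires a bound on angles. Let $\Pi$ subtract the mean of the coordinates. For a stabilizer $\epsilon_0>0$, put $r(h)=(\|\Pi h\|^2/d+\epsilon_0)^{1/2}$ and $\mathrm{LN}(h)=\Pi h/r(h)$.

**Proposition 3.4 (Final normalization).** *Assume Gaussian initialization, $n\ge4$ and $d\ge12$. Let each $b_t$ be zero or an independent centered isotropic Gaussian vector. With probability at least $1-(82\varepsilon)^{n/2}-e^{-m/8}$, for all $t\ge1$,*
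$$\|\mathrm{LN}(h_t^+)-\mathrm{LN}(h_t^-)\|\ge\varepsilon\Gamma\,\frac{\|\Pi h_0\|/\sqrt d}{r(h_t^+)\,r(h_t^-)}.$$

### 3.4 Non-degeneracy of the implemented axial features

It remains to bound $\|C\|_F$ from below. Write $\hat v=v/\|v\|$, with $\hat0=0$, and read channel indices cyclically. The cross, triple and commutator features implemented by Yang et al. take $u_k$ to be, respectively,
$$v_k\times\hat v_{k+1},\qquad \langle v_k\times\hat v_{k+1},\hat v_{k+2}\rangle\,\hat v_{k+2},\qquad \langle\hat v_k,\hat v_{k+1}\rangle\,v_k\times\hat v_{k+1}.$$

Their graph embedding averages the displacements $x_i-x_j$ over a neighborhood $\mathcal N(i)$, with scalar weights. Suppose these weights are a Gaussian linear function of invariant edge features $e_{ij}$. The embedding is then $M\Omega$, where $\Omega$ is a standard Gaussian matrix and
$$M=\frac1{|\mathcal N(i)|}\sum_{j\in\mathcal N(i)}(x_i-x_j)\,e_{ij}^\top .$$
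The attention block before the first AFI adds a term $Z\Omega'$. Here $\Omega'$ is its output matrix, and $Z$ depends on $\Omega$.

**Proposition 3.5 (Correlation from geometry).** *Let $M$ be fixed, with singular values $s_1\ge s_2\ge s_3>0$. Let $V=M\Omega+Z\Omega'$, where $\Omega,\Omega'$ are standard Gaussian matrices with $K$ columns, and $Z$ is any random matrix such that $\Omega'$ is independent of $(\Omega,Z)$. For each of the three axial features, with probability at least $1-c'e^{-cK}$,*
$$\|C\|_F\ge cKs_2s_3 .$$

All three features satisfy $\|U\|_F\le\|V\|_F$. For $\sigma_A=\sigma_B=K^{-1/2}$ we obtain $\kappa\ge cs_2s_3/\bar v$, where $\bar v=\|V\|_F/\sqrt K$ is the root mean square channel length.

The condition $s_3>0$ holds when the displacements span $\mathbb R^3$ and the edge features are linearly independent. For a $\mathrm C_\alpha$ atom with neighbors N, C and $\mathrm C_\beta$, the spanning condition says that the signed volume defining the L or D form is nonzero.

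## 4 Conclusion and Discussion

At random initialization, AFI creates a discrepancy of size $\kappa$ per channel, a random MLP transmits it, and no number of later residual layers is likely to erase it. The depth argument uses nothing about axial vectors, so it applies to other ways of injecting chirality as well.

The results have limits. They concern initialization, and training can change the discrepancy. Like the earlier theorem, they concern atom-level features. Pooling over atoms can cancel the signal, as it must for a mirror-symmetric molecule. Weight sharing between layers and normalization inside the residual stream fall outside our model. The constants of Proposition 3.5 are not optimized and are meaningful only for large $K$. We report no experiments.

## Impact Statement

This is a mathematical analysis of an existing architecture. It introduces no new model or data.

## A Theory Details

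### A.1 Setup and notation

Let $\rho\ge1/3$. A real random variable $\xi$ is *$\rho$-regular* if it has a density bounded by $\rho$ and $\mathbb Ee^{s\xi}\le e^{s^2/2}$ for all real $s$. A random vector $w$ is $\rho$-regular if $\langle w,x\rangle$ is $\rho$-regular for every unit vector $x$.

Standard Gaussian vectors are $6^{-1/2}$-regular. So are vectors with independent entries uniform on $[-\sqrt3,\sqrt3]$. For these, the moment bound follows from $\sinh(z)/z\le e^{z^2/6}$. The density bound follows from the theorem of Ball (1986) that every hyperplane section of the unit cube has volume at most $\sqrt2$.

**Assumption A.1 (Weights).**

1. The vectors $A_k/\sigma_A$ and $B_k/\sigma_B$, for $1\le k\le K$, are independent and $\rho$-regular.
2. The rows $(w_j,\beta_j)$ of $[W_0,\beta]$ are symmetric in law, independent, and independent of the mixing coefficients. Each $w_j/\sigma_0$ is $\rho$-regular.
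3. There is a filtration $(\mathcal G_t)_{t\ge1}$ such that the weights above are $\mathcal G_1$-measurable, $h_{t-1}^\pm$ and $f_t^\pm$ are $\mathcal G_t$-measurable, and $W_t$ is independent of $\mathcal G_t$. The rows of $W_t/\sigma_t$ are independent and $\rho$-regular.

Both initializations of Section 3.1 satisfy this with $\rho^2=1/6$, where $\mathcal G_t$ is generated by the weights used before $W_t$.

### A.2 Discrepancy of one layer

Absorb $\sigma_A$ and $\sigma_B$ into $V$ and $U$, and drop the channel index from $A_k,B_k$. Put $p=VA$, $q=UB$ and
$$S=\frac{\langle p,q\rangle}{\|C\|_F}=\frac{A^\top CB}{\|C\|_F},\qquad R^2=\frac{\|p\|^2+\|q\|^2}{\|V\|_F^2+\|U\|_F^2}.$$
As observed by Yang et al., $|\delta_k|=4|\langle p,q\rangle|/(\|p+q\|+\|p-q\|)$. By the parallelogram law, the denominator lies between $\sqrt2$ and $2$ times $(\|p\|^2+\|q\|^2)^{1/2}$. Hence
$$\frac{2|S|}{R}\le\frac{|\delta_k|}{\kappa}\le\frac{2\sqrt2\,|S|}{R}. \tag{3}$$
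The singular value decomposition of $C$ gives unit vectors $\nu_j$ and weights $\lambda_j\ge0$ with
$$\frac{\|CB\|^2}{\|C\|_F^2}=\sum_j\lambda_j\langle B,\nu_j\rangle^2,\qquad\sum_j\lambda_j=1. \tag{4}$$

**Lemma A.2 (Comparison with a product).** *Let $A,B$ be independent standard Gaussian vectors, and let $\omega,\omega'$ be independent and uniform on $[0,1]$. For every convex nonincreasing $F:(0,\infty)\to[0,\infty)$,*
$$\mathbb E[R^2F(S^2)]\le\mathbb EF(S^2)\le\mathbb EF\big((\tfrac\pi2\omega\omega')^2\big).$$

*Proof.* Condition on $B$. Almost surely $CB\ne0$, so we may put $\nu=CB/\|CB\|$ and $g=\langle A,\nu\rangle$. Then $g$ is standard Gaussian and independent of $B$, and $S=g\|CB\|/\|C\|_F$.

By (4) and convexity, $\mathbb EF(S^2)\le\mathbb EF(g^2g'^2)$ for an independent standard Gaussian $g'$. Since $\mathbb P(|g|\le s)\le\sqrt{2/\pi}\,s$, the variable $|g|$ stochastically dominates $\sqrt{\pi/2}\,\omega$. This proves the second inequality.

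For the first, we may assume $\mathbb EF(S^2)<\infty$. We have
$$\mathbb E\big[\|p\|^2\mid g,B\big]=\|V\|_F^2+(g^2-1)\|V\nu\|^2 .$$
Given $B$, the variable $g^2$ increases with $|g|$ and $F(S^2)$ does not, so their covariance is nonpositive. Thus $\mathbb E[\|p\|^2F(S^2)]\le\|V\|_F^2\,\mathbb EF(S^2)$. Exchanging the roles of $A$ and $B$ gives the corresponding bound for $q$. Add the two bounds. ∎

*Proof of Theorem 3.2.*

**Step 1 (Small-ball bound).** Take $F(x)=(1+4x/\varepsilon^2)^{-1}$. For $x\ge0$ and $r>0$ we have $e^{-x/r}\le r/(r+x)\le(1+r)/(1+x)$. By (3) and Lemma A.2,
$$\mathbb Ee^{-\delta_k^2/(\varepsilon\kappa)^2}\le\mathbb E\big[(1+R^2)F(S^2)\big]\le2\,\mathbb E\frac1{1+(\pi\omega\omega'/\varepsilon)^2}.$$
Integrating first in $\omega$ bounds the right side by
$$2\int_0^1\min\Big\{1,\frac{\varepsilon}{2\omega'}\Big\}\,d\omega'=\varepsilon\log(2e/\varepsilon).$$
The channels are independent. Markov's inequality for $\exp(-\|\delta_I\|^2/(\varepsilon\kappa)^2)$ now gives (a).

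**Step 2 (Moments).** Take $F(x)=x^{-1/4}$ and use $R^{1/2}\le\frac34+\frac14R^2$. Then
$$\mathbb E(|\delta_k|/\kappa)^{-1/2}\le2^{-1/2}\,\mathbb E\big[R^{1/2}|S|^{-1/2}\big]\le\mathbb E(\pi\omega\omega')^{-1/2}=4/\sqrt\pi .$$
For the other bound, $R^2$ is a convex combination of squared standard Gaussians. By convexity, $\mathbb ER^{-2/3}\le\mathbb E|g|^{-2/3}\le3$. Since $\mathbb ES^2=1$, Hölder's inequality gives $\mathbb E(|S|/R)^{1/2}\le3^{3/4}$. Now use (3) and $2\sqrt2\cdot3^{3/2}<15$.

**Step 3 (Sharpness).** Let $V=(e_2,e_3,0,e_1,0,\dots,0)$, where $e_1,e_2,e_3$ is the standard basis. Then $U=(e_1,0,\dots,0)$ and $\kappa=1/2$. Moreover, $p$ is standard Gaussian in $\mathbb R^3$ and $q=ge_1$ with $g$ an independent standard Gaussian. By (3), $|\delta_k|\le2\sqrt2\,|p_1g|/|p_2|$. Therefore
$$\mathbb P(|\delta_k|\le\varepsilon\kappa)\ge\mathbb P(|p_2|\ge1)\,\mathbb P(|p_1g|\le\varepsilon/6)\ge c\varepsilon\log(2e/\varepsilon).$$
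The last step holds because the Gaussian density is bounded below on $[0,1]^2$, where the set $\{xy\le s\}$ has area $s\log(e/s)$. Independence of the channels gives (c). ∎

### A.3 Proof of residual stability

Put $\theta=1$ in the Gaussian case and $\theta=1/(24\rho^2)$ in the $\rho$-regular case. For uniform weights, $\theta=1/4$.

**Lemma A.3 (A mean-value inequality at every step size).** *Let $\xi\in\mathbb R^d$ have independent coordinates, all standard Gaussian or all $\rho$-regular. If $0<\alpha\le\theta d-2$, then for all $x\ne0$ and $s\ge0$,*
$$\mathbb E\|x+s\xi\|^{-\alpha}\le\|x\|^{-\alpha}.$$

*Proof.* By scaling, assume $s=1$.

**Step 1 (One coordinate).** Let $\gamma=2$ in the Gaussian case and $\gamma=4$ otherwise. We claim that for $\lambda>0$ and $z\in\mathbb R$,
$$\mathbb Ee^{-\lambda(z+\xi_j)^2}\le(1+\gamma\lambda)^{-\theta/2}e^{-\mu z^2},\qquad\mu=\frac{\lambda}{1+\gamma\lambda}. \tag{5}$$
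For Gaussians this is an equality. In the regular case, the relation $\mu(1+4\lambda)=\lambda$ gives the identity
$$\lambda(z+\xi_j)^2=\lambda(\xi_j+4\mu z)^2+2\mu z\xi_j+(\mu+4\mu^2)z^2 .$$
Cauchy–Schwarz and $\mathbb Ee^{-4\mu z\xi_j}\le e^{8\mu^2z^2}$ yield
$$\mathbb Ee^{-\lambda(z+\xi_j)^2}\le e^{-\mu z^2}\big(\mathbb Ee^{-2\lambda(\xi_j+4\mu z)^2}\big)^{1/2}.$$
By the density bound, $|\xi_j+4\mu z|$ stochastically dominates $\omega/(2\rho)$, with $\omega$ uniform on $[0,1]$. Using $e^{-x}\le(1+2x/3)^{-3/2}$ for $x\ge0$, we get
$$\mathbb Ee^{-2\lambda(\xi_j+4\mu z)^2}\le\int_0^1\Big(1+\frac{\lambda\omega^2}{3\rho^2}\Big)^{-3/2}d\omega=\Big(1+\frac{\lambda}{3\rho^2}\Big)^{-1/2}\le(1+4\lambda)^{-\theta}.$$
The last step is Bernoulli's inequality $(1+4\lambda)^{2\theta}\le1+8\theta\lambda$, valid because $2\theta\le1$. This proves (5).

**Step 2 (Integrate over scales).** For a constant $c_\alpha>0$,
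$$\|x\|^{-\alpha}=c_\alpha\int_0^\infty\lambda^{\alpha/2-1}e^{-\lambda\|x\|^2}d\lambda .$$
Apply this to $x+\xi$, and use Tonelli's theorem, independence, (5) and $\theta d\ge\alpha+2$. Since $d\mu=(1+\gamma\lambda)^{-2}d\lambda$,
$$\mathbb E\|x+\xi\|^{-\alpha}\le c_\alpha\int_0^\infty\frac{\lambda^{\alpha/2-1}e^{-\mu\|x\|^2}}{(1+\gamma\lambda)^{\alpha/2+1}}\,d\lambda=c_\alpha\int_0^{1/\gamma}\mu^{\alpha/2-1}e^{-\mu\|x\|^2}d\mu\le\|x\|^{-\alpha}.\qquad∎$$

**Lemma A.4 (Maximal inequality).** *Under Assumption A.1, for $0<\alpha\le\theta d-2$ and $r>0$, on the event $D_s\ne0$,*
$$\mathbb P\Big(\inf_{t\ge s}\|D_t\|\le r\;\Big|\;\mathcal G_{s+1}\Big)\le(r/\|D_s\|)^\alpha .$$

*Proof.* The biases cancel in (1), so $D_t=D_{t-1}+W_t(f_t^+-f_t^-)$. Given $\mathcal G_t$, the increment is $\sigma_t\|f_t^+-f_t^-\|\,\xi$ with $\xi$ as in Lemma A.3. Thus $(\|D_t\|^{-\alpha})_{t\ge s}$ is, conditionally on $\mathcal G_{s+1}$, a nonnegative supermartingale for $(\mathcal G_{t+1})$.

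Ville's inequality states that a nonnegative supermartingale started at $x$ has supremum at least $y$ with probability at most $x/y$. Apply it with $y=r^{-\alpha}$. ∎

*Proof of Theorem 3.3.* The upper bounds are Lemma A.4 with $\alpha=\theta d-2$, and are trivial if this number is not positive.

For sharpness, take $f_t^\pm=h_{t-1}^\pm$ and $\sigma_t=\eta$ for $t>s$. By rotation invariance, $\log\|D_t\|$ is a random walk with independent steps distributed as $L=\log\|e_1+\eta g\|$, where $g\sim\mathcal N(0,I_d)$. As $\eta\to0$,
$$\mathbb EL=\tfrac{d-2}2\eta^2+o(\eta^2),\qquad\mathbb EL^2=\eta^2+o(\eta^2),\qquad\mathbb E|L|^3=O(\eta^3).$$
To see this, expand $L=\frac12\log(1+2\eta g_1+\eta^2\|g\|^2)$ on the event $\eta\|g\|\le1/4$. The complement contributes $O(e^{-c/\eta^2})$, because powers of the logarithm are locally integrable.

By the functional central limit theorem for triangular arrays, the walk on the time scale $\eta^{-2}$ converges to Brownian motion with drift $(d-2)/2$. Started at $0$, this process goes below $\log\varepsilon$ with probability $\varepsilon^{d-2}$. Let $\eta\to0$ on a finite time horizon, and then let the horizon grow. ∎

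**Remark A.5 (Sub-Gaussian tails do not suffice).** Suppose the entries of $W_t$ are random signs. Fix a basis $\nu_1,\dots,\nu_d$ of $\mathbb R^d$ consisting of sign vectors, and write the current difference as $\sum_j\lambda_j\nu_j$. For the next $d$ updates, choose scalar branches with $f^+-f^-=-\lambda_1,\dots,-\lambda_d$. With probability at least $2^{-d^2}$ the difference becomes zero. Repeating this makes it zero almost surely. These branches are contrived, but (1) allows them.

### A.4 Chirality awareness with AFI

We use two elementary moment bounds. First, let $Z_1,\dots,Z_j$ be independent with $\mathbb E|Z_l|^{-1/2}\le\Lambda^{1/2}$. Then
$$\mathbb E\big(\|Z\|/\sqrt j\big)^{-\alpha}\le\Lambda^\alpha\qquad(0<\alpha\le j/2). \tag{6}$$
For $\alpha=j/2$ this follows from $\|Z\|/\sqrt j\ge\prod_l|Z_l|^{1/j}$. Smaller $\alpha$ follow by Jensen's inequality.

Second, let $\chi_j$ be the norm of a standard Gaussian vector in $\mathbb R^j$. Then
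$$\mathbb E\chi_j^{-\alpha}=2^{-\alpha/2}\exp\Big(-\int_{(j-\alpha)/2}^{j/2}\psi(x)\,dx\Big)\le(j-\alpha-1)^{-\alpha/2}\qquad(0<\alpha<j-1), \tag{7}$$
because the digamma function satisfies $\psi(x)>\log(x-\frac12)$ for $x>\frac12$.

**Theorem A.6 (Chirality awareness, general form).** *Let Assumption A.1 hold, let $n\ge4$, and suppose $\alpha=\min\{n/2,\theta d-2\}>0$. Then for all $\varepsilon>0$,*
$$\mathbb P\Big(\inf_{t\ge1}\|D_t\|\le\varepsilon\Gamma\Big)\le(\Lambda\varepsilon)^\alpha+e^{-m/8},$$
*where $\Lambda=256/\pi$ under Gaussian initialization and $\Lambda=24^3\rho^4$ in general.*

Theorem 3.1 follows, since $256/\pi<82$, $n/2\le d-2$ and $24^3/36=384$.

*Proof.*

**Step 1 (Reduce to the first update).** By Lemma A.4, the probability is at most
$$\mathbb E\min\{1,(\varepsilon\Gamma/\|D_1\|)^\alpha\}. \tag{8}$$
This depends only on the law of $D_1$.

**Step 2 (Negative moments).** We claim that
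$$\mathbb E\Big(\frac{\|\delta\|}{\sqrt K\kappa}\Big)^{-\alpha}\le\Lambda_1^\alpha,\qquad\mathbb E\Big(\frac{\|\xi\|}{\sqrt j}\Big)^{-\alpha}\le\Lambda_2^\alpha \tag{9}$$
for every $j\ge n$ and every $\xi\in\mathbb R^j$ with independent standard Gaussian, respectively $\rho$-regular, coordinates.

In the Gaussian case, Theorem 3.2(b) and (6) give $\Lambda_1=16/\pi$. Bound (7) gives $\Lambda_2=2$, since $j-\alpha-1\ge j/4$.

A $\rho$-regular variable $\xi_0$ satisfies $\mathbb E|\xi_0|^{-b}\le(2\rho)^b/(1-b)$ for $0<b<1$. So (6) gives $\Lambda_2=8\rho$. Next, condition on $B$, and then use (4) and convexity, to get
$$\mathbb E|S|^{-2/3}\le3(2\rho)^{2/3}\,\mathbb E\big(\|CB\|/\|C\|_F\big)^{-2/3}\le9(2\rho)^{4/3}.$$
Regular variables have second moment at most $1$, so $\mathbb ER^2\le1$. By (3) and Hölder's inequality,
$$\mathbb E(|\delta_k|/\kappa)^{-1/2}\le2^{-1/2}(\mathbb ER^2)^{1/4}\big(\mathbb E|S|^{-2/3}\big)^{3/4}\le(54\rho^2)^{1/2}.$$
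Hence (6) gives $\Lambda_1=54\rho^2$. In both cases $\delta\ne0$ almost surely.

**Step 3 (Pass through the activation).** Define
$$F(w,b)=\phi(\langle w,y^+\rangle+b)-\phi(\langle w,y^-\rangle+b).$$
The identity $\phi(z)-\phi(-z)=z$ gives $F(w,b)-F(-w,-b)=\langle w,\delta\rangle$.

By symmetry, we may realize row $j$ of $[W_0,\beta]$ as $\epsilon_j(w_j,\beta_j)$, where the $\epsilon_j$ are additional independent uniform signs. Let $\epsilon_j^*$ be the sign $\epsilon$ that maximizes $|F(\epsilon w_j,\epsilon\beta_j)|$, with ties resolved as $+1$. This maximum is at least $|\langle w_j,\delta\rangle|/2$.

The set $J=\{j:\epsilon_j=\epsilon_j^*\}$ is a uniformly random subset of $\{1,\dots,m\}$. It is independent of the mixing coefficients and of all $(w_j,\beta_j)$. With $\xi_j=\langle w_j,\delta\rangle/(\sigma_0\|\delta\|)$, we obtain
$$\|f_1^+-f_1^-\|\ge\tfrac12\sigma_0\|\delta\|\,\|\xi_J\|. \tag{10}$$
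Given $\delta$ and $J$, the $\xi_j$ are independent and standard Gaussian, respectively $\rho$-regular. Hoeffding's inequality gives $\mathbb P(|J|<m/4)\le e^{-m/8}$.

**Step 4 (Combine the bounds).** Given everything above, $D_1=\sigma_1\|f_1^+-f_1^-\|\,\zeta$, where $\zeta\in\mathbb R^d$ has independent coordinates of the same kind. On the event $|J|\ge m/4$, (10) gives
$$\frac{\|D_1\|}{\Gamma}\ge\frac14\cdot\frac{\|\delta\|}{\sqrt K\kappa}\cdot\frac{\|\xi_J\|}{\sqrt{|J|}}\cdot\frac{\|\zeta\|}{\sqrt d}.$$
Apply (9) successively to $\zeta$, $\xi_J$ and $\delta$. This bounds (8) by $(4\Lambda_1\Lambda_2^2\varepsilon)^\alpha+e^{-m/8}$. Finally, $4\Lambda_1\Lambda_2^2$ equals $256/\pi$ in the Gaussian case and $24^3\rho^4$ in general. ∎

**Remark A.7 (Optimality).** Take Gaussian weights, ReLU, and the input from Theorem 3.2(c). There $|\delta_k|\le2\|q\|$, so $\mathbb E\|\delta\|^2\le16K\kappa^2$. Since ReLU is $1$-Lipschitz,
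$$\frac{\|D_1\|}{\Gamma}\le\frac{\|\delta\|}{\sqrt K\kappa}\cdot\frac{\chi_m}{\sqrt m}\cdot\frac{\chi_d}{\sqrt d}$$
with independent factors. Thus $\mathbb E\|D_1\|^2\le16\Gamma^2$, so the scale cannot be improved.

Each factor is at most $8$ with probability at least $3/4$. For $\varepsilon\le1$, each is at most $\varepsilon/64$ with probability at least $(c\varepsilon)^j$, where $j=K,m,d$ respectively. Since $\min\{K,m,d\}\le4n$, we get $\mathbb P(\|D_1\|\le\varepsilon\Gamma)\ge(c'\varepsilon)^{4n}$.

### A.5 Proof of normalization stability

*Proof of Proposition 3.4.* A Gaussian bias is an extra column of $W_t$ acting on a constant coordinate of $f_t^\pm$, so assume $b_t=0$. The claim is trivial if $\Pi h_0=0$, so assume otherwise. Let $\alpha=n/2$, and note that $\alpha\le d-4$. Let $E$ be the range of $\Pi$, of dimension $d-1$. Consider the area $\mathcal A_t=\|\Pi h_t^+\wedge\Pi h_t^-\|$.

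**Step 1 (A supermartingale for the area).** Condition on $\mathcal G_t$ and reveal the columns of $W_t$ one at a time. Each changes the current pair $(x,x')\in E^2$ to $(x+sg,x'+s'g)$, where $s,s'$ are fixed and $g$ is standard Gaussian in $E$.

Mixing the two vectors by a rotation in $SO(2)$ preserves their wedge product, so we may assume $s'=0$. The new area is then $\|x'\|\,\|P(x+sg)\|$, where $P$ projects onto the orthogonal complement of $x'$ in $E$. This complement has dimension $d-2$. By Lemma A.3, $\mathcal A_t^{-\alpha}$ is a supermartingale from $t=1$ on, whenever $\mathcal A_1>0$.

**Step 2 (The first area).** Condition on $\mathcal G_1$, with $f_1^+\neq f_1^-$. Let $f^\perp$ be the component of $f_1^+$ orthogonal to $f_1^+-f_1^-$. Then $z=\Pi h_0+\Pi W_1f^\perp$ is independent of $D_1$, and $\Pi h_1^+-z$ is a multiple of $\Pi D_1$. Therefore
$$\mathcal A_1=\|z\wedge\Pi D_1\|=\|z\|\cdot\sigma_1\|f_1^+-f_1^-\|\cdot\chi_{d-2},$$
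with $\chi_{d-2}$ independent of $z$.

Lemma A.3 in $E$ gives $\mathbb E\|z\|^{-\alpha}\le\|\Pi h_0\|^{-\alpha}$. Since $d\ge12$, (7) gives $\mathbb E(\chi_{d-2}/\sqrt d)^{-\alpha}\le2^\alpha$. So $\mathcal A_1/\|\Pi h_0\|$ satisfies the conditional moment bound used for $\|D_1\|$ in Step 4 of Theorem A.6. That step and Ville's inequality give
$$\mathbb P\Big(\inf_{t\ge1}\mathcal A_t\le\varepsilon\Gamma\|\Pi h_0\|\Big)\le(82\varepsilon)^{n/2}+e^{-m/8}.$$

**Step 3 (From area to distance).** Put $\ell^\pm=\mathrm{LN}(h_t^\pm)$, so that $\|\ell^\pm\|\le\sqrt d$. Then
$$\frac{\mathcal A_t}{r(h_t^+)\,r(h_t^-)}=\|\ell^+\wedge(\ell^--\ell^+)\|\le\sqrt d\,\|\ell^+-\ell^-\|.\qquad∎$$

### A.6 Proof of non-degeneracy

*Proof of Proposition 3.5.*

**Step 1 (Reduce to six Gaussian rows).** Pad $Z$ with zero columns, and $\Omega'$ with Gaussian rows, if necessary. Write $M=M_0O_M$ and $Z=Z_0O_Z$, where $M_0,Z_0$ are $3\times3$ and $O_M,O_Z$ have orthonormal rows. Given $(\Omega,Z)$, the matrix $O_Z\Omega'$ is standard Gaussian. Stacking $O_M\Omega$ on $O_Z\Omega'$ therefore gives a standard Gaussian matrix $G\in\mathbb R^{6\times K}$, and
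$$V=TG,\qquad T=[M_0,Z_0],\qquad TT^\top\succeq MM^\top .$$
The singular values $t_1\ge t_2\ge t_3$ of $T$ satisfy $t_j\ge s_j$. Because $T$ depends on $G$, we prove a bound for all $T$ at once.

Write $T=Q\Sigma O$, with $Q\in O(3)$, $\Sigma=\mathrm{diag}(t_1,t_2,t_3)$ and $OO^\top=I_3$. The factor $Q$ only multiplies $C$ by $\det Q$, so assume $Q=I_3$.

**Step 2 (Many good triples).** Let $Y_1,Y_2,Y_3$ be the columns of $I_3+\mathbf 1\mathbf 1^\top$. They have norm $\sqrt6$ and determinant $4$. Fix $\eta>0$ so that any three vectors within $\eta$ of $Y_1,Y_2,Y_3$, respectively, have entries at least $1/2$, norms at most $3$, and determinant at least $1$.

Take a finite $\eta/6$-net, in operator norm, of $\{O\in\mathbb R^{3\times6}:OO^\top=I_3\}$. Form $\lfloor K/3\rfloor$ disjoint consecutive triples of columns of $G$. Call a triple *good* for a net point $O_0$ if its columns lie within $\eta/2$ of $O_0^\top Y_1,O_0^\top Y_2,O_0^\top Y_3$, respectively.

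For each $O_0$, the triples are good independently, with a positive absolute probability. By Chernoff's inequality and a union bound, with probability at least $1-c'e^{-cK}$ every net point has at least $cK$ good triples.

On this event, choose $O_0$ within $\eta/6$ of $O$. In each of its good triples, the columns of $OG$ lie within $\eta/2+\sqrt6\,\eta/6<\eta$ of $Y_1,Y_2,Y_3$.

**Step 3 (Many large entries of $C$).** Let good triples start at indices $k$ and $l$, possibly equal. Any channels $v,v'$ of $V=\Sigma OG$ in these triples satisfy $\|v\|\le3t_1$ and $\langle v,v'\rangle\ge t_1^2/4$. Also, $\det(v_k,v_{k+1},v_{l+2})$ and $\det(v_k,v_{k+1},v_{k+2})$ are at least $t_1t_2t_3$.

For the cross feature,
$$C_{l+2,k}=\frac{\det(v_k,v_{k+1},v_{l+2})}{\|v_{k+1}\|}\ge\frac{t_2t_3}{3}.$$
For the commutator feature, this entry is multiplied by $\langle\hat v_k,\hat v_{k+1}\rangle\ge1/36$. For the triple feature,
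$$C_{l+2,k}=\frac{\det(v_k,v_{k+1},v_{k+2})\,\langle v_{l+2},v_{k+2}\rangle}{\|v_{k+1}\|\,\|v_{k+2}\|^2}\ge\frac{t_2t_3}{108}.$$
In each case at least $(cK)^2$ entries of $C$ are at least $s_2s_3/108$. Hence $\|C\|_F\ge cKs_2s_3/108$, which is the claim after renaming $c$. ∎
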